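# A Short Proof of Near-Optimality for Adaptive Teaching of Temporal Logic Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In machine teaching, a teacher chooses demonstrations that lead a learner to a target hypothesis. We revisit the theorem of Xu, Chen and Topcu that a myopic adaptive teacher of temporal logic formulas is within a factor $\lambda(\log N+1)$ of optimal. Here $N$ counts the hypotheses that the learner initially ranks no lower than the target, $\lambda=1$ for global preferences, and $\lambda=2$ for suitable local preferences. We give a short, self-contained proof in which one inequality, used twice, replaces the earlier case analyses and the appeal to approximate greedy set cover. It yields the factor $\ln N+\lambda$, for both the number and the total length of the demonstrations. For total length under local preferences, the theorem's closure condition must respect lengths, and we show that the assertion is false otherwise.

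## 1 Introduction

Machine teaching asks how cheaply a teacher who knows a target hypothesis can convey it through examples. When the hypotheses are temporal logic formulas, the examples are labeled trajectories. The cost is then either their *accumulated number* (AN) or their *accumulated length* (AL).

Optimal teaching contains set cover as a special case [3], so one usually settles for a *myopic* teacher, which optimizes one step at a time. Xu, Chen and Topcu [1, Theorem 3] bound its AN and AL costs by $\lambda(\log N+1)$ times the optimum. The difficult case is that of *local* preferences, where the learner's ranking changes with its current hypothesis. Their proof passes twice through three cases to show that each myopic step gains at least half as much as a greedy set cover step. It then invokes a guarantee for approximate greedy set cover, citing [10].

In this paper, we compare the myopic teacher directly with an optimal one. If each demonstration of the optimal teacher is altered to spare the learner's current hypothesis, none of them moves the learner, and together they lose at most *one* hypothesis of their coverage. Averaging over them bounds the cost of each myopic step, and a harmonic sum finishes the proof. The factor $\lambda$ becomes an additive term.

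**Related Work**

Goldman and Kearns [3] connected teaching with set cover, and Gao et al. [4] studied global preferences. Local preferences are due to Chen et al. [2], whose Theorem 4 is the AN bound that [1] extends. Later work treats more general preference functions [5] and the characterization of temporal formulas by examples [6]. We know of no proof of the local bound other than the one shared by [1] and [2].

Several of our ingredients come from that proof: the inclusion in Lemma 1, the comparison of optimal teaching with covering, and the use of a demonstration that spares the current hypothesis to show that the myopic teacher creates no new competitors for the target. The harmonic charging is the classical argument of Johnson, Lovász and Chvátal [7–9]. The new step is to apply the sparing operation to the optimal teacher's whole sequence at once. We prove everything that we use.

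## 2 Parametric Linear Temporal Logic

We briefly recall the logic pLTL$_f$ of [1]. A *trajectory* is a word of length $L\ge1$ over a finite set $S$ of states. Formulas are built from atomic predicates with $\neg,\wedge,\vee$ and the bounded operators $G_{\le\tau}$ (always) and $F_{\le\tau}$ (eventually).

The strong and weak views of a finite trajectory [11] can be described by three values. At time $t<L$, an atomic predicate has value $1$ if it holds and $-1$ if it fails. At time $t\ge L$, it has value $0$. Negation reverses the sign, $\wedge$ and $\vee$ take the minimum and maximum, and $G_{\le\tau}$ and $F_{\le\tau}$ take the minimum and maximum over $[t,t+\tau]$. The value of a formula on a trajectory is its value at time $0$. Value $1$ means strong satisfaction and value $-1$ means strong violation.

## 3 Teaching pLTL$_f$ Formulas with Demonstrations

We now fix the model and the teacher, including the conventions that [1] states only within its proof.

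### 3.1 Teaching Model

Let $\Phi$ be a finite set of formulas, containing a target $\phi^*$ and an initial hypothesis $\phi^0\ne\phi^*$. All teachers draw demonstrations from the same pool $\mathcal Z\subseteq S^+\times\{-1,1\}$, which may be the entire ground set.

**Definition 1.** A demonstration $z=(\rho,l)$ *eliminates* $\phi$ if, on $\rho$, the target has value $l$ and $\phi$ has value $-l$. We write $E(z)\subseteq\Phi\setminus\{\phi^*\}$ for the set of eliminated hypotheses. The cost $c(z)$ is $1$ in the AN setting and the length of $\rho$ in the AL setting.

The learner has a preference function $\sigma:\Phi\times\Phi\to\mathbb R_{>0}$. It is *global* if $\sigma(\cdot\,;h)$ is independent of $h$, and *local* otherwise. The learner's state $(h,V)$ consists of a hypothesis and a version space, and is initially $(\phi^0,\Phi)$. On receiving $z$, the learner passes to $V'=V\setminus E(z)$ and *replies* with a minimizer $h'$ of $\sigma(\cdot\,;h)$ on $V'$. As in Case III of the proof in [1], a learner with local preferences keeps $h$ whenever $h\notin E(z)$. Other ties may be resolved in any way. The session ends when the reply is $\phi^*$.

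**Definition 2.** The *worst-case cost* $\mathrm{Cost}(\mathcal T)$ of a teacher $\mathcal T$ is the largest total cost of a session, over all resolutions of the learner's ties. The *teaching complexity* is $C=\min_{\mathcal T}\mathrm{Cost}(\mathcal T)$.

We assume $C<\infty$, since otherwise there is nothing to prove.

### 3.2 Myopic Teaching

**Definition 3.** The set of *rivals* in a state $(h,V)$ with $h\neq\phi^*$ is
$$R(h,V)=\{\phi\in V\setminus\{\phi^*\}:\ \sigma(\phi;h)\le\sigma(\phi^*;h)\},$$
and $R(\phi^*,V)=\emptyset$. The *gain* of a demonstration $z$ is
$$g(z)=|R(h,V)|-\max_{h'}|R(h',V\setminus E(z))|,$$
where $h'$ ranges over the possible replies. Its *efficiency* is $g(z)/c(z)$.

Intuitively, the rivals are the hypotheses that still stand between the learner and the target. A demonstration that moves the learner can create new rivals, and the gain accounts for them.

The *myopic adaptive teacher* $\mathcal T^{\mathrm m}$ chooses a demonstration of maximum efficiency. Among these, it prefers one that does not eliminate $h$. If there are no rivals at the outset, it shows a cheapest demonstration.

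This is the teacher analyzed in the proof in [1], with the tie rule used there and in [2]. For AN it minimizes the size of the next preferred version space, and for AL it is the length-weighted form of that rule. As in those papers, the maximization is taken to be exact. For global preferences, the efficiency is the objective $\kappa$ of the TLIP algorithm of [1]. For local preferences, the pseudocode of [1] differs from the rule in its proof, and we return to this in §4.2.

## 4 Adaptive Teaching of pLTL$_f$ Formulas

### 4.1 Teaching Complexity

Let $N=|\{\phi\in\Phi:\sigma(\phi;\phi^0)\le\sigma(\phi^*;\phi^0)\}|$, which is $|\tilde\Phi_{\mathcal S}|$ in the notation of [1]. Write $H_k=\sum_{j=1}^k1/j$, with $H_0=0$.

**Theorem 1.** *In both the AN and the AL setting,*
$$\mathrm{Cost}(\mathcal T^{\mathrm m})\ \le\ (\ln N+\lambda)\,C\ \le\ \lambda(\ln N+1)\,C.$$
*Here $\lambda=1$ for global $\sigma$, and $\lambda=2$ for local $\sigma$ under the following conditions.*

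1. *For all $\phi,\phi',\phi''\in\Phi$, if $\sigma(\phi';\phi)\le\sigma(\phi'';\phi)\le\sigma(\phi^*;\phi)$, then $\sigma(\phi'';\phi')\le\sigma(\phi^*;\phi')$.*
2. *For all $z\in\mathcal Z$ and $B\subseteq E(z)$, some $z'\in\mathcal Z$ has $E(z')=B$ and $c(z')\le c(z)$.*

*For $N\ge2$, the factor $\ln N+\lambda$ can be replaced by $H_{N-\lambda}+\lambda-1$.*

The proof is in Appendix A. The clause $c(z')\le c(z)$ is not printed in [1]. It holds automatically for AN and is not required for global preferences, so it affects only the AL bound for local preferences. That bound is false without it, as we show next.

### 4.2 Limits of the Guarantee

**Proposition 1.** *Let $M\ge2$ be an integer. There are pLTL$_f$ instances with $\mathcal Z=S^+\times\{-1,1\}$ and local preferences satisfying Condition 1 for each of the following.*

*(a) Condition 2 holds except for its cost clause, $N=4$, and the AL complexity is at most $3$, but $\mathcal T^{\mathrm m}$ has AL cost at least $M$.*

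*(b) Condition 2 holds, $N=4$, and the AN complexity is at most $2$, but a teacher that greedily eliminates as many members of $\bigcup_{\psi\in V}\{\phi\in V:\sigma(\phi;\psi)\le\sigma(\phi^*;\psi)\}$ as possible has AN cost at least $M$.*

*(c) Condition 2 holds, $N\ge3$ is prescribed, and the AL ratio $\mathrm{Cost}(\mathcal T^{\mathrm m})/C$ is arbitrarily close to $H_{N-2}+1$.*

The rule in (b) is the literal reading of Lines 9–10 of Algorithm 1 in [1]. The local guarantee must therefore refer to the rule in that paper's proof, which is the one in §3.2. Part (c) shows that our harmonic bound for local preferences is sharp for AL. The instances are built in Appendix B and are not needed for Theorem 1.

## 5 Conclusion

We proved the near-optimality of myopic adaptive teaching by averaging over an optimal teacher's demonstrations, each altered to spare the learner's current hypothesis. Local preferences then add at most one to the harmonic approximation factor. The argument uses only the sets $E(z)$ and the costs $c(z)$, so it applies to any finite hypothesis class.

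# APPENDIX

## A Theoretical Proofs

**Proof of Theorem 1.** If $N=1$, every demonstration ends the session, and a cheapest one is optimal. Let $N\ge2$. We may assume that the learner replies $\phi^*$ only when it is the sole minimizer. Accepting it on a tie merely cuts a session short, so this changes neither worst-case costs nor gains.

**Lemma 1.** *Let $R$ be the set of rivals in state $(h,V)$, and $R'$ the set of rivals after any reply to $z$. Then $R\setminus E(z)\subseteq R'$. Equality holds, and hence $g(z)=|R\cap E(z)|$, if $R\subseteq E(z)$, if $\sigma$ is global, or if $h\notin E(z)$.*

*Proof.* If $R\subseteq E(z)$, the reply $h'$ is $\phi^*$ and both sides are empty. Otherwise $h'\ne\phi^*$. If $\sigma$ is global or $h\notin E(z)$, then $\sigma(\cdot\,;h')=\sigma(\cdot\,;h)$, which gives equality. In the remaining case, every $\phi\in R\setminus E(z)$ satisfies $\sigma(h';h)\le\sigma(\phi;h)\le\sigma(\phi^*;h)$, so $\phi\in R'$ by Condition 1. ∎

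Let $R_0$ be the set of the $N-1$ initial rivals, and let $y_1,\dots,y_m$ be the demonstrations in one session of an optimal teacher. By Lemma 1, a rival remains a rival until it is eliminated. None remains at the end, so
$$R_0\subseteq\bigcup_iE(y_i),\qquad \sum_ic(y_i)\le C.\tag{1}$$

Consider a state $(h,V)$ with rivals $\emptyset\ne R\subseteq R_0$. Let $r=|R|$, let $z$ be the myopic choice, and let $\alpha=g(z)/c(z)$ be the maximum efficiency. We claim that, for every reply,
$$R'=R\setminus E(z)\qquad\text{and}\qquad \alpha C\ge\max\{r+1-\lambda,\,1\}.\tag{2}$$

**Global preferences.** Lemma 1 gives the equality. Together with (1), it also gives $r\le\sum_i g(y_i)\le\alpha C$.

**Local preferences.** For any demonstration $y$, Condition 2 supplies $y^-$ with $E(y^-)=E(y)\setminus\{h\}$ and $c(y^-)\le c(y)$. By Lemma 1 its gain is nonnegative, so $\alpha\ge0$, and
$$|(R\setminus\{h\})\cap E(y)|\ =\ g(y^-)\ \le\ \alpha\,c(y^-)\ \le\ \alpha\,c(y).\tag{3}$$

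Summing (3) over $y=y_1,\dots,y_m$ and using (1) gives $r-1\le\alpha C$. If $r=1$, some $y_i$ eliminates all of $R$, so $1=g(y_i)\le\alpha C$. This proves the inequality in (2).

Now take $y=z$. If some reply had $R'\ne R\setminus E(z)$, Lemma 1 would give $h\in E(z)$ and $\alpha\,c(z)=g(z)\le|R\cap E(z)|-1$. This forces equality throughout (3). Then $z^-$ has maximum efficiency and spares $h$, so the tie rule forbids choosing $z$. This proves the equality in (2).

**Total cost.** By induction, (2) applies at every step of a myopic session. Each step lowers the number of rivals from $r$ to $r-g(z)<r$ at cost $g(z)/\alpha$, and the session ends when none is left. Charge $1/\alpha$ to each integer $j$ with $r-g(z)<j\le r$. By (2), this charge is at most $C/\max\{j+1-\lambda,1\}$. Each of $1,\dots,N-1$ is charged exactly once, so
$$\mathrm{Cost}(\mathcal T^{\mathrm m})\le\sum_{j=1}^{N-1}\frac{C}{\max\{j+1-\lambda,1\}}=(H_{N-\lambda}+\lambda-1)\,C\le(\ln N+\lambda)\,C.\qquad∎$$

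## B Case Study: Extremal Instances

**Proof of Proposition 1.** All three parts use one construction. Let $\Phi$ be the disjoint union of $\{\phi^0,\phi^*\}$, $A$ and $X$. The learner uses the following strict rankings, with an arbitrary order inside each block.

| Current hypothesis | Ranking, most preferred first |
|---|---|
| $\phi^0$ | $\phi^0;\ A;\ \phi^*;\ X$ |
| $\psi\in A\cup X$ | $\psi;\ (A\cup X)\setminus\{\psi\};\ \phi^*;\ \phi^0$ |
| $\phi^*$ | $\phi^*$; all others |

To check Condition 1, assume its premise. If $\phi'=\phi^*$, then $\phi''=\phi^*$. If $\phi^0\in\{\phi',\phi''\}$, then $\phi=\phi'=\phi^0$. Otherwise $\phi'\in A\cup X$ and $\phi''\ne\phi^0$. The conclusion holds in each case.

Next, take any list of sets $E_1,\dots,E_p\subseteq\Phi\setminus\{\phi^*\}$ that includes every singleton, with positive integer lengths $L_1,\dots,L_p$. Use states $q_0,\dots,q_p$, each serving also as an atomic predicate, and realize the hypotheses as
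$$\phi^*:=q_0\wedge\neg q_0,\qquad \phi:=\bigvee_{i:\ \phi\in E_i}G_{\le L_i-1}\,q_i\quad(\phi\ne\phi^*).$$
The target has value $-1$ on every trajectory. A negative demonstration that begins with $L_i$ copies of $q_i$ eliminates exactly $E_i$. All other demonstrations eliminate nothing, including $(q_0,-1)$, which has length $1$.

**(a)** Let $A=\{a,b\}$ and $X=\{x\}$. List $\{\phi^0,b\}$ with length $1$, the sets $\{\phi^0\},\{a\},\{b\}$ with length $2$, and $\{x\}$ with length $M$. The elimination sets are closed under subsets. Eliminating $a$ and then $\{\phi^0,b\}$ teaches the target at cost $3$.

Eliminating $\{\phi^0,b\}$ first leaves the rivals $a$ and $x$, so it has efficiency $1$. Every other elimination set has efficiency at most $1/2$. The myopic teacher therefore makes $x$ a rival. By Lemma 1, which does not use Condition 2, it must later eliminate $x$, at cost at least $M$.

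**(b)** Let $A=\{a,b\}$ and $|X|=M$. List $\{\phi^0,b\}$ and all singletons with length $1$. Condition 2 holds, and two demonstrations suffice as in (a). The union in the statement is initially $\Phi$, so the given rule starts with $\{\phi^0,b\}$. The learner moves to $a$, and all $M$ members of $X$ become rivals. Each needs its own demonstration.

**(c)** Let $k=N-2$, $A=\{a_1,\dots,a_k\}$ and $X=\{x\}$, and let $K>2$ be a multiple of $k!$. List:

- every nonempty subset of $A$ with length $K+1$;
- each $\{a_j\}$ again, with length $K/j$;
- $\{\phi^0\}$ with length $1$;
- $\{x\}$ and $\{\phi^0,x\}$ with length $K-1$.

Condition 2 holds. Eliminating $A$ and then $\phi^0$ shows that $C\le K+2$.

Suppose the learner is at $\phi^0$ with rivals $\phi^0,a_1,\dots,a_j$, where $j\ge1$, and $x$ survives. The most efficient subset of $A$ is $\{a_j\}$, with efficiency $j/K$. The sets $\{\phi^0\}$ and $\{x\}$ have gain $0$, and $\{\phi^0,x\}$ has efficiency $1/(K-1)$. Hence the myopic teacher eliminates $a_k,\dots,a_2$, then $\{\phi^0,x\}$, and finally $a_1$. Its cost is $KH_k+K-1$, and $(KH_k+K-1)/(K+2)\to H_{N-2}+1$ as $K\to\infty$. ∎
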